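# Learning Coherent Boxes: $k$ Concepts for the Price of One

Claude

*Autonomous unpublished manuscript*

## Abstract

Roth and Zelenko suggested that concepts are easier to learn when their outputs must jointly satisfy a Boolean constraint. We ask how much a constraint can save when the concepts are axis-parallel boxes or conjunctions. Without one, $k$ such concepts over $n$ attributes have capacity of order $kn$.

We show that the dependence on $n$ becomes logarithmic exactly when the satisfying assignments form an antichain. For additive constraints, such as "exactly one concept holds", the capacity is $O(k\log(nk))$. For $k\le\sqrt n$, learning all $k$ concepts then takes, up to a constant factor, no more examples than one of them may require. The result rests on a counting theorem: the grid $[N]^n$ has at most $(nN)^{k-1}k^{O(k)}$ partitions into $k$ boxes.

We also give an efficient query algorithm, and lower bounds that match when $k$ is polynomial in $n$. The savings disappear if the constraint is required to hold only on the examples.

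## Introduction

Predictors that read the same input are often tied to one another. Roth and Zelenko (2000) modeled this by a Boolean constraint $g$ on the outputs of concepts $f_1,\dots,f_k$, and gave it two readings. Under *class coherency* the constraint holds on the whole domain. Under *distributional coherency* it holds wherever examples can appear. They bounded the sample complexity of the first model by the capacity of the class of coherent tuples, and examined this capacity in one case, a pair of complementary rectangles in the plane. They then set the model aside as too restrictive.

We ask what becomes of that example with many boxes, many attributes and an arbitrary constraint. Which constraints lower the capacity, and how far?

Suppose, for instance, that a word must receive exactly one of $k$ tags, and that each tag is defined by a conjunction over $n$ features. A single tag may then be any conjunction of up to $k-1$ literals, since the complement of such a conjunction splits into that many disjoint conjunctions. Learning this one tag already takes $\Omega(k\log(n/k))$ examples (Littlestone 1988). The $k$ definitions together may contain about $k^2/2$ literals, so one might expect the whole collection to cost $k$ times as much. We show that it costs $O(k\log(nk))$.

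We work in the pac, mistake bound and membership query models. The label of a point $x$ is the vector $(f_1(x),\dots,f_k(x))$, and a prediction is wrong if any entry is wrong. After the definitions, we show that distributional coherency leaves the capacity linear in $n$. We then characterize the constraints for which class coherency makes it logarithmic (Theorem 4). The main result, Theorem 5, gives the sharp bound for additive constraints. Its proof orders the boxes so that a typical one can be assembled, with few corrections, from three earlier ones.

## Class Coherency

The domain $X$ is either $\mathbb R^n$ or the grid $[N]^n$, where $[N]=\{1,\dots,N\}$. We assume $k,n,N\ge2$, and logarithms are to base 2. A *box* is a product of intervals, possibly empty, and is identified with its indicator function. For $N=2$ we write the domain as $\{0,1\}^n$, and boxes are conjunctions. Disjunctions are handled by negating all outputs.

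**Definition 1 (Class Coherency; Roth & Zelenko 2000)** For $g:\{0,1\}^k\to\{0,1\}$, put $Y=g^{-1}(1)$. The class $\mathcal B_g^k(X)$ consists of the tuples $f=(f_1,\dots,f_k)$ of boxes such that $f(x)\in Y$ for every $x\in X$.

We use two standard capacity measures for a class $\mathcal H$ of vector-valued functions. A set $S$ is *shattered* if each of its points can be given two distinct labels so that all $2^{|S|}$ ways of choosing between them are realized in $\mathcal H$. The Natarajan dimension $d_N$ is the largest size of such a set. The graph dimension $d_G$ is the largest size of a labeled set $S$ such that, for every $T\subseteq S$, some member of $\mathcal H$ agrees with the labels exactly on $T$. Thus $d_N\le d_G$. The following facts are known (Littlestone 1988; Natarajan 1989; Ben-David et al. 1995; Daniely et al. 2015).

**Theorem 1** *A learner that returns a consistent member of $\mathcal H$ pac-learns it from $O(\frac1\epsilon(d_G\log\frac1\epsilon+\log\frac1\delta))$ examples, and from $O(\frac1\epsilon\log\frac{|\mathcal H|}{\delta})$ examples if $\mathcal H$ is finite. If $d_N\ge2$ and $\epsilon,\delta$ are small, every learner needs $\Omega(d_N/\epsilon)$ examples. The optimal deterministic mistake bound lies between $d_N$ and $\log|\mathcal H|$.*

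Two kinds of constraint will matter.

**Definition 2** The constraint $g$ is an *antichain constraint* if no two distinct vectors of $Y$ are comparable coordinatewise. It is *additive* if there are weights $\lambda_1,\dots,\lambda_k>0$ and a number $t$ such that $\sum_i\lambda_iy_i=t$ for all $y\in Y$.

Every additive constraint is an antichain constraint. For symmetric $g$ the two notions coincide.

**Example 1** The constraint $f_1\ne f_2$ is additive. So is *exactly one*, whose coherent tuples are the ordered partitions of $X$ into $k$ boxes, some possibly empty. So is *exactly $t$*. Strengthening an additive constraint keeps it additive. Hence, if every word of a sentence receives exactly one tag, arbitrary rules about which tag sequences are legal may be added.

The closest earlier work concerns partitions. Listing the sides of each box shows that there are at most $N^{2nk}$ of them. Listing a separating hyperplane for each pair of boxes gives $(nN)^{O(k^2)}$. Black et al. (2026) use these two descriptions in their study of pool-based active learning. They lead to capacity bounds of order $k\min(k,n)$, up to logarithms, and we know of no better published bound for general partitions.

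For partitions produced by decision trees the capacity is $O(k\log(nk))$ (Leboeuf, LeBlanc, & Marchand 2020). This does not settle the general case, because some partitions of $\{0,1\}^n$ are not refined by any decision tree of polynomial size (Filmus et al. 2024). Alon, Balogh, and Potapov (2024) estimate the total number of partitions of $\{0,1\}^n$ into subcubes, which is dominated by those with exponentially many parts.

## Distributional Coherency

In the second model of Roth and Zelenko, the boxes are arbitrary and examples are drawn only from $\{x:f(x)\in Y\}$. The lower bounds of Theorem 1 apply to any set shattered with labels in $Y$. We prove all lower bounds on $\{0,1\}^n$. They transfer to the other domains by thresholding each attribute.

**Theorem 2** *Let $|Y|\ge2$. Under distributional coherency, $d_N\ge n$. For the exactly one constraint, $d_N\ge\lfloor k/2\rfloor(n-\lceil\log k\rceil)$. If $Y$ is not an antichain, then $d_N\ge n$ under class coherency as well.*

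**Proof:** Let $w^j$ be the point whose only zero is in position $j$. For $T\subseteq[n]$ let $c_T=\bigwedge_{j\in T}x_j$. Fix distinct $y,y'\in Y$ and put
$$f_i=\begin{cases}\text{the constant }y_i&\text{if }y_i=y_i',\\ c_T&\text{if }y_i>y_i',\\ c_{[n]\setminus T}&\text{if }y_i<y_i'.\end{cases}$$
Then $f(w^j)=y$ for $j\notin T$ and $f(w^j)=y'$ for $j\in T$. This proves the first claim. If $y\ge y'$, the third case does not occur and $f$ takes only the values $y,y'$ on all of $X$, which proves the last claim.

For exactly one, reserve $\lceil\log k\rceil$ attributes as an address. Give each of $\lfloor k/2\rfloor$ pairs of concepts its own address, and use an independent pair of the above form on the other attributes. An unpaired concept is left empty. $\Box$

It is not enough to make the boxes disjoint everywhere and let them cover only the examples.

**Example 2** Let $k=n=2p$, and write points as $(u,v)\in\{0,1\}^p\times\{0,1\}^p$. Let $M$ be a binary $p\times p$ matrix, and let $e_i$ denote the $i$th unit vector. The box $A_i$ requires $u=e_i$, and $v_j=0$ whenever $M_{ij}=1$. The box $A'_j$ requires $v=e_j$, and $u_i=0$ whenever $M_{ij}=0$. These $k$ boxes are disjoint. The point $(e_i,e_j)$ lies in $A_i$ if $M_{ij}=0$ and in $A'_j$ otherwise. So $k^2/4$ points are shattered.

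A nearly linear bound must therefore use the fact that the boxes also cover points that are never sampled.

## Antichain Constraints

We work on the grid. A nonempty box has the form $B=\prod_j\{a_j+1,\dots,b_j\}$ with $0\le a_j<b_j\le N$. We call $B^{(j)}=\{a_j,b_j\}$ its $j$th *side*. A *cut* of a tuple is a pair $(j,c)$ with $0<c<N$ such that $c$ belongs to the $j$th side of one of its nonempty boxes.

We first remove the dependence on $n$ and $N$. For partitions of $\{0,1\}^n$, the bound on cuts below follows from Tarsi's lemma (Aharoni & Linial 1986).

**Lemma 1** *Under an antichain constraint, a coherent tuple has at most $k-1$ cuts. Consequently,*
$$|\mathcal B_g^k([N]^n)|\le(nN)^{k-1}\,|\mathcal B_g^k([k]^k)|.$$

**Proof:** For each cut $(j,c)$, select a coordinatewise minimal point $x$ of the nonempty set
$$D(j,c)=\{x\in X: x_j=c+1,\ f(x)\ne f(x-e_j)\}.$$
The labels $f(x)$ and $f(x-e_j)$ are incomparable. So the tuple has a box $B$ that contains $x$ but not $x-e_j$, and a box $B'$ that contains $x-e_j$ but not $x$. For every $l\ne j$,
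$$x-e_l\notin B\qquad\text{and}\qquad x-e_j-e_l\notin B',\tag{1}$$
since either membership would put $x-e_l$ in $D(j,c)$. In particular, $x$ is the least point of $B$.

Suppose another cut $(l,c')$ selects the same point. Then $l\ne j$, and the second part of (1) gives $x-e_j\in D(l,c')$, contradicting minimality. So distinct cuts select the least points of distinct boxes, and none selects $(1,\dots,1)$. If there is a cut, $Y$ contains a nonzero vector and therefore omits the zero vector. Some box then contains $(1,\dots,1)$, which leaves at most $k-1$ boxes for the cuts.

There are at most $(n(N-1)+1)^{k-1}\le(nN)^{k-1}$ possible sets of cuts. Fix one. It involves fewer than $k$ axes, and divides each into at most $k$ intervals. Define $\pi:[k]^k\to X$ by giving each such axis its own input coordinate and a nondecreasing map $[k]\to[N]$ that meets all its intervals. Hold the other axes constant. Preimages of boxes under $\pi$ are boxes, so $f\circ\pi$ is coherent. Among tuples with the given cuts, $f\circ\pi$ determines $f$. $\Box$

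The next lemma lets a learner locate the boxes it has not yet found.

**Lemma 2** *Under an antichain constraint, for every $A\subseteq[k]$, the boxes $f_i$ with $i\notin A$ determine the union $U=\bigcup_{i\in A}f_i$.*

**Proof:** Replace the entries of $f(x)$ indexed by $A$ with zeros. If $x\notin U$, the result is $f(x)$, which lies in $Y$. If $x\in U$, the result is strictly below $f(x)$, so it does not lie in $Y$. $\Box$

**Theorem 3** *For every antichain constraint, a deterministic algorithm identifies any $f\in\mathcal B_g^k([N]^n)$ with $O(k\log n+k\log k\log N)$ membership queries. For an additive constraint with given integer weights, it runs in time polynomial in $k$, $n$, $\log N$ and the length of the weights.*

**Proof:** A nonempty box has $2n$ faces, indexed by $[n]\times\{-1,+1\}$. We maintain the set $A$ of unfinished indices, initially $[k]$. For each $i\in A$ we keep the set $M_i$ of faces whose positions are unknown, initially all of them. Put $L=8\ln(2k)$. While the set $U$ of Lemma 2 is nonempty, do the following.

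1. Choose $\sigma\in\{-1,+1\}^n$ such that, for every $i\in A$, at least a quarter of the faces in $M_i$ have the form $(j,\sigma_j)$.
2. Query the point $x\in U$ for which $(\sigma_1x_1,\dots,\sigma_nx_n)$ is lexicographically largest. Let $i$ be the least index in $A$ with $f_i(x)=1$. Since $x\in f_i\subseteq U$, the point $x$ lies on every face $(j,\sigma_j)$ of $f_i$. Record these faces and delete them from $M_i$.
3. If now $|M_i|\le L$, find the remaining faces by binary search along the axis-parallel lines through $x$, and delete $i$ from $A$.

When $U$ is empty, so are all unfinished boxes.

To see that step 1 is possible, choose $\sigma$ uniformly. If $i$ has never been selected in step 2, exactly half of $M_i$ has the required form. Otherwise $M_i$ has more than $L$ faces, at most one per axis. By Hoeffding's inequality, the requirement then fails with probability at most $e^{-|M_i|/8}<1/(2k)$. So a suitable $\sigma$ exists. The method of conditional expectations finds one efficiently, since the conditional failure probabilities are binomial tails.

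Each selection of $i$ removes at least a quarter of $M_i$. Hence step 2 makes $O(k\log n)$ queries in total. Step 3 makes at most $kL\lceil\log N\rceil$.

For an additive constraint, $U$ is the support of the nonnegative function $t-\sum_{i\notin A}\lambda_if_i$. The sum of this function over any box can be computed in polynomial time. We can therefore test whether $U$ meets a box, and find $x$ by binary search, one coordinate at a time. $\Box$

Counting the possible runs of this algorithm gives the characterization.

**Theorem 4** *On either domain, if $Y$ is not an antichain then $\mathcal B_g^k$ has $d_N\ge n$. If $Y$ is an antichain, then $d_G=O(k\log n+k\log^2k)$.*

**Proof:** The first statement is part of Theorem 2. For the second, run the algorithm on $[k]^k$. It uses only an index in $[k]$ from each of the $O(k\log k)$ queries in step 2, and only one bit from each of the $O(k\log^2k)$ queries in step 3. These answers determine $f$. By Lemma 1,
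$$\log|\mathcal B_g^k([N]^n)|\le(k-1)\log(nN)+O(k\log^2k).$$
Any $m\ge2$ points of $X$ lie in a product grid with at most $m$ values per axis, and coherent tuples restrict to coherent tuples on that grid. If the points witness $d_G\ge m$, they receive at least $2^m$ labelings. Thus $m\le k\log(nm)+O(k\log^2k)$, which gives the bound. $\Box$

## Additive Constraints

We now prove the sharp bound. The *corners* of a nonempty box $B$ are the $2^n$ points of
$$V(B)=\prod_jB^{(j)}\subseteq\{0,\dots,N\}^n.$$
We first show that coherent boxes share many corners. We then show that a box with many known corners has a short description.

Fix an additive constraint and a coherent tuple $f$. Let $I\subseteq[k]$ index its nonempty boxes, put $s=|I|$, and add the box $f_0=X$. Counting corners is a classical tool for tilings (Wagon 1987). The bound $2^n$ below is the minimum distance of a product of parity-check codes.

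**Lemma 3** *For every nonempty $A\subseteq I$, at least $2^n$ points are corners both of a box indexed by $A$ and of a box indexed by $(I\cup\{0\})\setminus A$.*

**Proof:** Extend all functions by zero to $\mathbb Z^n$. Additivity gives two expressions for one nonzero function:
$$\phi=\sum_{i\in A}\lambda_if_i=tf_0-\sum_{i\in I\setminus A}\lambda_if_i.\tag{2}$$
Let $\Delta_j\phi(z)=\phi(z)-\phi(z+e_j)$ and $\Delta=\Delta_1\cdots\Delta_n$. For a box $B$ with sides $\{a_j,b_j\}$,
$$\Delta B(z)=\prod_j\big(\mathbf 1[z_j=b_j]-\mathbf 1[z_j=a_j]\big),$$
which is supported on $V(B)$. By (2), every point in the support $Z$ of $\Delta\phi$ is a corner of both kinds.

Each $\Delta_j$ is injective on finitely supported functions, so $Z$ is nonempty. Also, $\Delta\phi$ sums to zero along every axis-parallel line, so no such line meets $Z$ in exactly one point. A nonempty set with this property has at least two nonempty slices $z_n=\text{const}$, each with the same property in dimension $n-1$. By induction, $|Z|\ge2^n$. $\Box$

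List the boxes greedily as $P_0=f_0,P_1,\dots,P_s$, using each index once. At step $h\ge1$, let $K_h=V(P_0)\cup\dots\cup V(P_{h-1})$, and let $P_h$ be an unlisted box with the most corners in $K_h$. Put
$$\mu_h=2^{-n}|V(P_h)\cap K_h|.$$
This adapts the maximum adjacency order of Nagamochi and Ibaraki (1992).

**Lemma 4** *For every $\theta\ge0$, at most $2\theta s$ steps $h$ have $\mu_h\le\theta$.*

**Proof:** Let these steps be $h_1<\dots<h_m$. Break the list just before each of them, obtaining segments $S_0,\dots,S_m$ with $P_0\in S_0$. Let $W_u$ be the set of all corners of boxes in $S_u$, and let $c(z)$ be the number of sets $W_u$ containing $z$.

For $u\ge1$, every box in $S_u$ was a candidate at step $h_u$. It therefore has at most $\theta2^n$ corners in $K_{h_u}=W_0\cup\dots\cup W_{u-1}$. Hence
$$\sum_{z:\,c(z)\ge2}(c(z)-1)=\sum_{u=1}^m|W_u\cap K_{h_u}|\le\theta s2^n.$$
By Lemma 3, each of $W_1,\dots,W_m$ contains at least $2^n$ points with $c(z)\ge2$. Therefore
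$$m2^n\le\sum_{z:\,c(z)\ge2}c(z)\le2\sum_{z:\,c(z)\ge2}(c(z)-1)\le2\theta s2^n.\qquad\Box$$

Thus most boxes share a constant fraction of their corners with earlier boxes. These corners may be spread over a large number of earlier boxes, but it will be enough to look at three of them.

### Shared Corners imply Short Descriptions

The next lemma is a form of Frankl's bound for 3-wise intersecting families (see Frankl 1987). We include a direct proof.

**Lemma 5** *A set $Z\subseteq\{0,1\}^n$ of density $\eta>0$ contains three points, not necessarily distinct, that all agree in at most $2\log(1/\eta)$ coordinates.*

**Proof:** We prove the following by induction on $n$. If $Z_1,Z_2,Z_3$ have positive densities $\eta_1,\eta_2,\eta_3$, then there are points $z^r\in Z_r$ whose number $a$ of unanimous coordinates satisfies
$$(27/8)^a\,\eta_1\eta_2\eta_3\le1.$$
The case $n=0$ is trivial.

Split each $Z_r$ by its last bit into a heavy and a light part, breaking ties arbitrarily. Their densities in $\{0,1\}^{n-1}$ are $(1\pm\delta_r)\eta_r$, with $\delta_r\in[0,1]$. We may assume that $\delta_3$ is the smallest. We apply the induction hypothesis to one part of each set.

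- If the heavy parts do not all have the same last bit, take them. The product of densities does not decrease, and the last coordinate is not unanimous.
- If they have the same last bit and $\delta_3\le1/2$, take the heavy parts of $Z_1,Z_2$ and the light part of $Z_3$. The product is multiplied by at least $(1+\delta_3)^2(1-\delta_3)=1+\delta_3(1-\delta_3-\delta_3^2)\ge1$. Again the last coordinate is not unanimous.
- Otherwise take the three heavy parts. The product is multiplied by at least $27/8$, which pays for one more unanimous coordinate.

With $Z_1=Z_2=Z_3=Z$ we get $(3/2)^a\le1/\eta$, and so $a\le2\log(1/\eta)$. $\Box$

**Lemma 6** *Let $\mathcal Q$ be a collection of at most $k$ nonempty boxes, and let $\ell\ge1$ be an integer. The number of nonempty boxes with at least $2^{n-\ell}$ corners in $\bigcup_{Q\in\mathcal Q}V(Q)$ is at most*
$$k^{15}\,(2^{12}n^2N^4)^{\ell+1}.$$

**Proof:** Let $B$ be such a box, and let $d(B,Q)$ be the number of axes on which the sides of $B$ and $Q$ differ. Two different sides have at most one common element, so $|V(B)\cap V(Q)|\le2^{n-d(B,Q)}$.

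Put $R=\ell+1+\log k$. The boxes with $d(B,Q)>R$ account for at most $k2^{n-R}=2^{n-\ell-1}$ corners of $B$. So the corners shared with boxes at distance at most $R$ have density at least $2^{-\ell-1}$ in $V(B)$, which we identify with $\{0,1\}^n$. By Lemma 5, there are $Q_1,Q_2,Q_3\in\mathcal Q$, each within distance $R$ of $B$, and corners $z^r\in V(B)\cap V(Q_r)$ whose set $E$ of unanimous coordinates has size at most $2(\ell+1)$.

We describe $B$ in three stages. First, name $Q_1,Q_2,Q_3$. There are at most $k^3$ choices.

Second, list the pairs $(j,B^{(j)})$ for $j\in E$. The number of choices is at most
$$\Big(1+n\tbinom{N+1}2\Big)^{2(\ell+1)}\le(nN^2)^{2(\ell+1)}.$$

Third, for $j\notin E$, both elements of $B^{(j)}$ occur among $z^1_j,z^2_j,z^3_j$. Hence
$$B^{(j)}\subseteq Q_1^{(j)}\cup Q_2^{(j)}\cup Q_3^{(j)}.$$
Where the three sides on the right coincide, $B^{(j)}$ is forced. The remaining axes are determined by the first two stages. There are at most $3R$ of them, since on each one some $Q_r$ differs from $B$. Each allows at most $\binom62=15$ choices, for a total of at most $15^{3R}\le(2^{\ell+1}k)^{12}$.

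The product of the three counts is the stated bound. $\Box$

We can now prove the main result.

**Theorem 5** *For every additive constraint,*
$$|\mathcal B_g^k([N]^n)|\le(nN)^{k-1}k^{92k}.$$
*On either domain, $d_G=O(k\log(nk))$.*

**Proof:** Order the boxes of a coherent tuple greedily. By Lemma 4 with $\theta=0$, every $\mu_h$ is positive. Let $\ell_h$ be the least positive integer with $\mu_h\ge2^{-\ell_h}$. Lemma 4 gives
$$\sum_{h=1}^s\ell_h=s+\sum_{\ell\ge1}|\{h:\ell_h>\ell\}|\le s+\sum_{\ell\ge1}2^{1-\ell}s\le3k.$$

To specify the tuple, first give the indices of $P_1,\dots,P_s$ in order. There are at most $(k+1)^k$ choices, and unlisted indices correspond to empty boxes. Next give $\ell_1,\dots,\ell_s$. These are determined by their partial sums, which form a subset of $[3k]$, so there are at most $2^{3k}$ choices. Finally, specify each $P_h$ in turn by Lemma 6, with $\mathcal Q=\{P_0,\dots,P_{h-1}\}$ and $\ell=\ell_h$. Since $\sum_h(\ell_h+1)\le4k$,
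$$|\mathcal B_g^k([N]^n)|\le(k+1)^k\,2^{3k}\,k^{15k}\,(2^{12}n^2N^4)^{4k}.$$
For $n=N=k\ge2$ this is at most $k^{(2+3+15+48+24)k}=k^{92k}$. Lemma 1 gives the first claim.

As in Theorem 4, a set of $m\ge2$ points witnessing $d_G\ge m$ satisfies $2^m\le(nm)^{k-1}k^{92k}$. Thus $m=O(k\log(nk))$. $\Box$

We have not tried to optimize the constant 92. The exponent $k-1$ is best possible, because decision lists on distinct attributes already give $\binom n{k-1}(N-1)^{k-1}$ partitions.

The theorem also applies when the learner sees a single bit. Coloring the parts of a partition with two colors multiplies the count by at most $2^k$, so the same calculation gives:

**Corollary 1** *The Boolean functions on $X$ that are constant on each part of some partition into at most $k$ boxes have VC-dimension $O(k\log(nk))$.*

We finish with the matching lower bounds.

**Theorem 6** *Let $g$ be exactly one, $X=\{0,1\}^n$, $n\ge4$ and $k\le2^{n/2}$. Put $q=\lfloor k/2\rfloor\lfloor\log(n/2)\rfloor$. Then $d_N\ge q$, every deterministic learner needs $q$ membership queries in the worst case, and $|\mathcal B_g^k|\ge k!\,2^q$.*

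**Proof:** Use a balanced decision tree on at most $\log k\le n/2$ attributes to divide $X$ into $\lceil k/2\rceil$ boxes. Let $b=\lfloor\log(n/2)\rfloor$, and index $2^b$ of the unused attributes by the strings $u\in\{0,1\}^b$. Fix $\lfloor k/2\rfloor$ of the boxes, and split each by an independently chosen attribute $x_u$. This gives $2^q$ partitions into $k$ nonempty boxes, each of which can be ordered in $k!$ ways.

Now label all these partitions in the same way, by leaf and by the value of the splitting attribute. In each split box and for each $r\in[b]$, take a point with $x_u=u_r$ for all $u$. Its label reveals the $r$th bit of the chosen index, so these $q$ points are shattered. Within this family every query has at most two possible answers, so $q$ queries are needed. $\Box$

Combining Theorems 1, 3, 5 and 6 gives:

**Corollary 2** *For $n\ge4$ and $2\le k\le2^{n/2}$, there are $(nk)^{\Theta(k)}$ ordered partitions of $\{0,1\}^n$ into $k$ subcubes. If also $k\le n^{O(1)}$, then their optimal mistake bound and membership query complexity are $\Theta(k\log n)$. For large $n$, small $\epsilon$ and small constant $\delta$, their sample complexity is $\Theta(k\log n/\epsilon)$.*

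## Conclusions

For boxes, the two readings of coherency differ sharply. With $k\le n^{O(1)}$ conjunctions and the exactly one constraint, the capacity is $\Theta(kn)$ when the constraint holds on the examples and $\Theta(k\log n)$ when it holds everywhere. Antichain constraints are precisely those that remove the linear dependence on $n$, and additive constraints bring the capacity down to the bound known for decision trees.

Two questions remain. For antichain constraints that are not additive, we do not know whether the term $k\log^2k$ in Theorem 4 can be reduced to $k\log k$. Also, our pac and mistake bounds are information-theoretic. It is open whether they can be attained in polynomial time without membership queries.
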